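# Age of information cost minimization with noisy or delayed acknowledgments: The limits of indexability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whittle's index policy is a standard tool for scheduling updates under Age of Information (AoI) costs, but it is defined only for indexable models. Niño-Mora proved indexability of the no-buffer model with random arrivals, unreliable channels and nondecreasing costs, assuming exact and instantaneous acknowledgments. We determine how far this assumption can be weakened. Discounted indexability survives arbitrary memoryless noise in instantaneous acknowledgments, including their total absence. It does not survive delay. Under the average criterion, for every finite positive delay and every success probability $\mu\in(0,1)$, some bounded nondecreasing cost makes the model with deterministic arrivals nonindexable. Linear cost is nonindexable for every arrival probability and every such $\mu$ once the delay is long enough. These counterexamples persist for discount factors near one. For linear cost, deterministic arrivals and a one-slot delay, we characterize average criterion indexability exactly. The values of $1/\mu$ for which it holds have asymptotic density $2/\sqrt{15}$.

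## 1. Introduction

The *Age of Information* (AoI) [1] is the time since the freshest update held by a receiver was generated. When many users share a few channels, a base station (BS) must decide whose AoI to try to reduce in each slot.

### 1.1. AoI Scheduling, Indexability and Acknowledgments

Whittle's approach [2] to this restless bandit problem replaces the channel constraint by a charge per transmission attempt. A user is *indexable* if each of its states has a critical charge, below which it should transmit and above which it should idle. These charges then serve as scheduling priorities.

Niño-Mora [3] established indexability for a no-buffer model with Bernoulli arrivals, unreliable channels and any nondecreasing cost satisfying a growth condition. There, the BS learns the outcome of each attempt before its next decision. In practice, acknowledgments can be lost, corrupted or late. We ask which of these defects the result of [3] can tolerate.

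### 1.2. Related Prior Work

Average cost special cases of [3] are due to Kadota et al. [4], Hsu et al. [5], and Tripathi and Modiano [6]. One-packet buffers were treated by Tang et al. [7] and by Zhou and Lin [8], who proved indexability by a coupling argument. In all these models the scheduler knows the current AoI.

Another stream of work designs policies for delayed or imperfect feedback. It includes Wang [9] on queueing models, Zhao and Kadota [10] on Max-Weight policies, Zhu et al. [11] on rate-constrained scheduling, and Banerjee and Ulukus [12] on threshold policies driven by AoI estimates. We know of no earlier result settling indexability of the model of [3] under noisy or delayed acknowledgments.

Three of our tools are borrowed. Section 3 uses Topkis's lattice method [13], applied to cumulative action counts in the spirit of Hajek's multimodularity [14]. Section 4 uses the standard state for delayed feedback, namely confirmed AoI together with pending attempts (see [12]). It also uses the vanishing discount method (see Sennott [15]).

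### 1.3. Contributions over Prior Work

Let $\lambda$ be the arrival probability, $\mu$ the success probability, and $d$ the acknowledgment delay.

1. We extend the discounted indexability result of [3] to every memoryless instantaneous feedback channel with a finite alphabet (Theorem 1).
2. For $d=1$, $\lambda=1$ and linear cost, we give a necessary and sufficient condition on $\mu$ for average criterion indexability (Theorem 2). It fails, for instance, at $\mu=0.35$.
3. We show that the result of [3] extends to no finite delay $d\ge1$, whatever $\mu\in(0,1)$, by a counterexample with $\lambda=1$ (Theorem 3). For long delays it fails even with linear cost, whatever $\lambda$ (Theorem 4).

**Table 1.** Indexability of the no-buffer model for $0<\mu<1$. Negative entries refer to the average criterion and to discount factors near one.

| Feedback | Arrivals | Cost | Indexable? |
|---|---|---|---|
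| Exact, $d=0$ | Any $\lambda$ | Any admissible | Yes [3] |
| Noisy with $d=0$, or absent | Any $\lambda$ | Any admissible | Yes, discounted (Theorem 1) |
| Exact, $d=1$ | $\lambda=1$ | Linear | Not for certain $\mu$ (Theorem 2) |
| Exact, any $d\ge1$ | $\lambda=1$ | Some bounded cost | No (Theorem 3) |
| Exact, large $d$ | Any $\lambda$ | Linear | No (Theorem 4) |

### 1.4. Structure of the Paper

Section 2 describes the model, and Section 3 treats noisy feedback. Section 4 sets up the optimality equations under delay, which Sections 5 and 6 analyze. Section 7 concludes. Two appendices contain the longer proofs.

## 2. System Model and Indexability

Indexability concerns each user in isolation, so we consider a single user. In each slot a packet arrives independently with probability $\lambda\in(0,1]$, and it is lost unless it is sent at once. We write $A(t)=1$ if the BS attempts a transmission in slot $t$, and $A(t)=0$ otherwise. Attempts succeed independently with probability $\mu\in(0,1]$, and we put $r\triangleq1-\mu$. The AoI satisfies $X(t+1)=1$ after a success and $X(t+1)=X(t)+1$ otherwise.

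As in [3], an AoI cost $(c_i)$ is *admissible* if it is nonnegative and nondecreasing and $\sum_ic_i(1-\lambda\mu)^i<\infty$. Given a discount factor $\beta\in(0,1)$ and a charge $\nu$, the BS minimizes $F+\nu G$, where
$$F\triangleq\mathbb E\sum_{t\ge0}\beta^tc_{X(t)},\qquad G\triangleq\mathbb E\sum_{t\ge0}\beta^tA(t).$$

Let $s$ be the information state of the BS, and suppose that a packet is available. Let $Q_a(s,\nu)$ be the optimal cost when the first action is $a$. The *advantage* of attempting is $\Delta(s,\nu)\triangleq Q_0(s,\nu)-Q_1(s,\nu)$.

Following [3], the model is *indexable* if each $\Delta(s,\cdot)$ has a single zero, to the left of which it is positive and to the right of which it is negative. A *reversal* consists of a state $s$ and charges $\nu<\nu'$ with
$$\Delta(s,\nu)<0<\Delta(s,\nu').$$
A reversal rules out indexability under any convention for ties.

## 3. Indexability Analysis: Instantaneous Noisy Feedback

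Let the $n$th attempt produce a success indicator $\xi_n$ and a signal $Z_n$ from a finite alphabet. The pairs $(\xi_n,Z_n)$ are i.i.d. and independent of the arrivals and the initial AoI. The BS sees $Z_n$, but not $\xi_n$, before the next slot. The choice $Z_n=\xi_n$ gives the model of [3], and a constant $Z_n$ means no feedback. The state $s$ is a finitely supported belief about the AoI.

We identify a deterministic history-dependent policy with the process $N(t)$ counting its attempts before slot $t$, where $N(t)=0$ for $t\le0$.

**Lemma 1.** *If $N$ and $N'$ are policies, so are their pointwise minimum $N\wedge N'$ and maximum $N\vee N'$. Moreover,*
$$F^{N\wedge N'}+F^{N\vee N'}\le F^N+F^{N'},\qquad G^{N\wedge N'}+G^{N\vee N'}=G^N+G^{N'}.$$

*Proof.* A counting process is a policy exactly when two conditions hold:

- Its increments are $0$ or $1$, and they are $0$ in slots without an arrival.
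- Each event $\{N(t+1)\ge n\}$ is determined by the arrivals up to slot $t$ and by $Z_1,\dots,Z_{n-1}$.

Indeed, those data suffice to simulate a policy up to its $n$th attempt. Conversely, they are available to the BS when $N(t)=n-1$. Both conditions are preserved by minima and maxima.

The identity for $G$ follows from
$$G^N=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^tN(t+1).\tag{1}$$

For $F$, write $c_{X(t)}=c_1+\sum_{j\ge1}(c_{j+1}-c_j)1\{X(t)>j\}$. With $S(n)\triangleq\xi_1+\dots+\xi_n$,
$$1\{X(t)>j\}=1\{X(0)+t>j\}\,1\{S(N(t-j))=S(N(t))\}.$$
Since $S$ is nondecreasing, it suffices to show that, for $a\le b$ and $a'\le b'$,
$$1\{a\wedge a'=b\wedge b'\}+1\{a\vee a'=b\vee b'\}\le1\{a=b\}+1\{a'=b'\}.$$
Assume $a\le a'$. If $b\le b'$, equality holds. Otherwise $a\le a'\le b'<b$, and the left side is $1\{a=b'\}\le1\{a'=b'\}$. ∎

**Theorem 1.** *Under instantaneous noisy feedback, the discounted model is indexable for all $\lambda,\mu,\beta$ and every admissible cost. More precisely, for $\nu<\nu'$,*
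$$\Delta(s,\nu')\le\Delta(s,\nu)-(1-\beta)(\nu'-\nu).$$

*Proof.* Attempting at every arrival from slot $1$ onward has finite cost, by admissibility. Thus $Q_0$ and $Q_1$ are finite and concave in the charge, hence continuous.

Let $N$ idle and $N'$ attempt in slot $0$. Then $N\vee N'$ attempts and $N\wedge N'$ idles in that slot. By Lemma 1,
$$Q_1(s,\nu)+Q_0(s,\nu')\le(F^N+\nu G^N)+(F^{N'}+\nu'G^{N'})-(\nu'-\nu)(G^{N'}-G^{N\wedge N'}).$$
By (1), the last factor is at least $1-\beta$. Taking infima over $N$ and $N'$ proves the inequality, which with continuity gives indexability. ∎

## 4. Optimality Equations under Delayed Feedback

From now on $0<\mu<1$ and $c_i=O(i)$. The exact outcome of an attempt in slot $t$ reaches the BS at the start of slot $t+1+d$, where $d\ge1$.

Before the arrival is observed, the state is $s=(i,u)$. Here $u=(u_1,\dots,u_d)$ lists the last $d$ actions, latest first, and $i\ge d+1$ is the AoI if all pending attempts have failed. We put $s_0\triangleq(d+1,0)$, and let $\bar c(s)$ be the expected current AoI cost. With $u^a\triangleq(a,u_1,\dots,u_{d-1})$, the transition operators are
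$$P_ah(i,u)\triangleq\mu u_d\,h(d+1,u^a)+(1-\mu u_d)\,h(i+1,u^a).$$
Bellman's equation reads $V=\bar c+\beta P_0V-\lambda\Delta^+$, where $\Delta=\beta(P_0-P_1)V-\nu$.

As in [3], we treat the average criterion by letting $\beta\to1$. A *limit solution* $(g,h)$ at $(\lambda,\nu)$ is a pointwise limit of $\big((1-\beta)V(s_0),\,V-V(s_0)\big)$ along a sequence $(\beta_n,\lambda_n)\to(1,\lambda)$. It satisfies the average cost optimality equation
$$g+h=\bar c+P_0h-\lambda\Delta^+,\qquad\Delta=(P_0-P_1)h-\nu.\tag{2}$$
Statements about the average criterion refer to this $\Delta$, for every choice of limit solutions.

**Lemma 2.** *Let $\nu\ge0$. Every sequence $(\beta_n,\lambda_n)\to(1,\lambda)$ has a subsequence yielding a limit solution. Every limit solution satisfies:*

*(a) $h(i,u)$ is nondecreasing in $i$ and is $O(i)$;*

*(b) $\Delta((i,u),\nu)\ge\mu r^d(c_{i+1}-c_1)-\nu$;*

*(c) $g\ge g_0\triangleq\inf_{L\ge1}(\nu/\mu+c_1+\dots+c_L)/L$.*

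*Proof.* Value iteration shows that $V$ is nondecreasing in $i$. From any state, trying to play the actions $1,u_d,\dots,u_1$ leads to $(d+1,u)$ with probability at least $\mu\lambda_n^{d+1}$. Repeating this trial gives $V(i,u')\le Ci+V(d+1,u)$, with $C$ independent of $n$. Hence
$$-C(d+1)\le V(i,u)-V(s_0)\le Ci.$$
Bellman's equation then bounds $(1-\beta)V(s_0)$, and a diagonal argument gives the subsequence and (a).

For (b), attempt now and then follow an optimal policy that idles first, ignoring the extra acknowledgment. The AoI is never larger than under that policy. With probability at least $\mu r^d$, the next AoI is $1$ instead of $i+1$. Now pass to the limit.

For (c), charging $\nu$ per attempt is equivalent in expectation to charging $\nu/\mu$ per success. Splitting time at successes shows that the first $n$ slots then cost at least $ng_0-\nu/\mu$ on every path. Abel summation completes the proof. ∎

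The argument for (b) also shows that attempting is strictly optimal when $\nu<0$, so we need only consider $\nu\ge0$. The subsequence property gives the following at once.

**Lemma 3.** *Suppose that two fixed charges give a reversal at $\lambda$ for every choice of limit solutions. Then they give a reversal in the discounted model for all $(\beta,\lambda')$ sufficiently close to $(1,\lambda)$.*

## 5. Indexability Analysis: One-Slot Delay and Linear Cost

In this section $d=1$, $\lambda=1$ and $c_i=i$. We write $m\triangleq1/\mu$, so that $rm=m-1$.

### 5.1. Solving the Optimality Equation

Put
$$v_i\triangleq h(i,0),\quad e_i\triangleq h(i+1,0)-h(i+1,1)-\nu,\quad\eta\triangleq-e_1,\quad z_i\triangleq re_i^+-(re_i-\mu\eta)^+.$$
For $i\ge2$, the advantage is $e_i$ in state $(i,0)$ and $re_i-\mu\eta$ in state $(i,1)$. Equation (2) becomes
$$g+v_i=i+v_{i+1}-e_i^+,\qquad g+h(i,1)=\mu+ri+\mu v_2+rv_{i+1}-(re_i-\mu\eta)^+.$$
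Subtracting these equations, and then differencing in $i$, gives for $i\ge2$
$$e_{i-1}+z_i+\nu=\mu(g-1+v_i-v_2),\tag{3}$$
$$(e_i+z_{i+1})-(e_{i-1}+z_i)=\mu(g-i+e_i^+).\tag{4}$$

Let $b_n\triangleq m+r+\dots+r^n$, with $b_0=m$. Define a continuous function $b(y)$ that equals $m$ for $y\le1$ and, for $n\ge1$, is linear on $[2n-1,2n]$ and equals $b_n$ on $[2n,2n+1]$.

**Lemma 4.** *For $\nu\le1$, all advantages are positive. For $\nu>1$, the numbers $g$ and $\eta$ are unique, continuous and strictly increasing in $\nu$, and $\eta$ ranges over $(0,\infty)$. In that case, whenever $e_{i+1}\ge0$,*
$$e_i=i-g+b(y_i),\qquad y_i\triangleq\mu\eta/r+g-m-i.\tag{5}$$

*Proof.* By Lemma 2(b), $e_i\to\infty$. So for large $i$, (4) reads $e_{i-1}=\mu(i-g)+re_i$. As $e_i=O(i)$, it follows that $e_i=i+m-g$ for large $i$.

Suppose that $\eta\le0$. Then $\mu\eta\le z_i\le0$. By (3) and the monotonicity of $v_i$,
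$$e_i\ge e_i+z_{i+1}\ge e_1+z_2\ge-r\eta\ge0.$$
Hence $z_i=\mu\eta$ and $e_i=i+m-g$ for all $i$. Equation (3) then gives $\nu=g-m=1+\eta\le1$. Thus $e_i=i-\nu$, and all advantages are positive.

Now take arbitrary $g$ and $\eta\ge0$. Define $E_i(g,\eta)$ to be $i+m-g$ for large $i$, and continue backward by
$$E_i=\mu(i+1-g)+\min(E_{i+1},0)+\operatorname{median}\big(rE_{i+1}^+,\,\mu\eta,\,rE_{i+2}^+\big).\tag{6}$$
By induction, $E_i$ is continuous, nondecreasing in $\eta$, and decreasing in $g$ at rate at least $\mu$. It depends on $(i,g)$ only through $i-g$, so it increases with $i$. For increasing sequences, (6) is equivalent to (4). Since (4) determines a sequence from its tail, a limit solution with $\eta\ge0$ has $e_i=E_i(g,\eta)$.

Formula (5) holds for $E_i$ by backward induction. The median is its first argument if $y_i\le1$, its second if $1<y_i\le2$, and its third if $y_i>2$. In the last case one uses $b(y+2)=1+r+rb(y)$ for $y\ge0$.

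The equation $E_1(g,\eta)+\eta=0$ now determines a continuous, strictly increasing function $g(\eta)$. Equation (3) with $i=2$ gives
$$\nu=\mu(g-1)+\max(\eta-re_2^+,\,r\eta).$$
By (5), $E_2^+$ increases in $\eta$ at rate at most $\mu$, and it is nonincreasing in $g$. So $\nu$ increases continuously and strictly from $1$ to $\infty$ as $\eta$ increases from $0$. ∎

### 5.2. The Exact Indexability Condition

For integers $j\ge1$, define
$$\alpha_1(j)\triangleq m^2-1-j\Big(m+\frac{j-1}2\Big),\qquad\sigma_1(j)\triangleq(j-1)r,$$
$$\alpha_2(j)\triangleq2(m^2-1)-j\Big(m+r+\frac{j-1}2\Big),\qquad\sigma_2(j)\triangleq jr^2-(m-1)(1+r-r^2).$$

**Theorem 2.** *Let $d=1$, $\lambda=1$, $c_i=i$ and $0<\mu<1$. The model is nonindexable under the average criterion if and only if*
$$0\le\alpha_n(j)\le\sigma_n(j)\quad\text{for some }n\in\{1,2\}\text{ and }j\ge1.\tag{7}$$
*If both inequalities are strict, there is a reversal in state $(j+1,0)$. The discounted model is then nonindexable for all $(\beta,\lambda)$ sufficiently close to $(1,1)$.*

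*Proof.* By Lemma 4 we may assume $\nu>1$ and use $\eta$ in place of the charge.

By (5) and the monotonicity of $e_i$ in $i$, the advantage in state $(i,1)$ has the sign of $r(i+m-g)-\mu\eta$. This decreases strictly from a positive value to $-\infty$. Hence these states never violate indexability.

Consider state $(k,0)$, where $k=j+1\ge2$. Parametrize $\eta$ by $y>0$ through the strictly increasing function
$$\eta(y)\triangleq rm\big(y+m-b(y)\big).$$
Evaluate the sequence $E_i$ at the trial value $\tilde g=k+b(y)$. By (5), $E_k=0$, and so $E_i<0$ for $i<k$. The corresponding value of $z_{k+1}$ is
$$z(y)=\begin{cases}ry,&y\le1,\\ r\big(1+b(y-1)-b(y)\big),&y\ge1.\end{cases}$$
Summing (4) over $i=2,\dots,k$ yields
$$-E_1(\tilde g,\eta)-\eta=\Psi(y)\triangleq\mu j\Big(b(y)+\frac{j-1}2\Big)-\eta(y)-z(y).$$
Both $E_1$ and $E_k$ decrease strictly in $g$. Therefore $\Psi(y)$, $\tilde g-g(\eta)$ and the true advantage $e_k$ all have the same sign.

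The function $\Psi$ is continuous and affine between consecutive integers. It is positive at $0$ and tends to $-\infty$. Hence the state violates indexability exactly when $\Psi$ has a zero on a closed piece of nonnegative slope.

On the pieces $[2n,2n+1]$, $b$ is constant while $\eta$ and $z$ increase, so the slope is negative. On the piece $y=2n-1+\omega$, $0\le\omega\le1$, the slope of $m\Psi$ is
$$jr^n+mr^{n+1}-rm^2(1-r^n).$$
For $n=1,2$, substitution gives $m\Psi=-\alpha_n(j)+\sigma_n(j)\omega$. This yields (7), and strict inequalities there make $\Psi$ pass from negative to positive.

It remains to exclude $n\ge3$. A nonnegative slope requires
$$j\ge1+m(r^{-1}+\dots+r^{1-n})\ge1+(n-1)m/r.$$
The first term of $\Psi$ is then at least $m(n^2-1)/(2r)$. On the same piece,
$$\eta+z\le rm(2n+1-2r-r^2-r^3)\le rm(2n+1-4r^2)\le\frac mr\cdot\frac{(2n+1)^2}{16}.$$
Since $(2n+1)^2<8(n^2-1)$ for $n\ge3$, $\Psi$ has no zero there. The discounted claim follows from Lemma 3. ∎

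**Example.** For $\mu=7/20$ we have $\alpha_1(2)=22/49$ and $\sigma_1(2)=13/20$. At AoI $3$ with nothing pending, the optimal action is as follows, with breakpoints rounded.

| Charge | $\nu<3.44$ | $3.44<\nu<4.16$ | $4.16<\nu<4.49$ | $\nu>4.49$ |
|---|---|---|---|---|
| Action | Attempt | Idle | Attempt | Idle |

In the second range, the BS attempts at ages $4,5,6,\dots$ until it hears of a success. In the third range, it attempts at ages $3,5,6,\dots$. The higher charge makes it worthwhile to wait for the first acknowledgment, and the BS starts earlier to make room for the wait.

**Corollary 1.** *In the setting of Theorem 2, the Lebesgue measure of the set of $m\in(1,M]$ for which the average cost model is indexable is $(2/\sqrt{15}+o(1))M$ as $M\to\infty$.*

*Proof.* Let $j_n(m)$ be the positive real root of $\alpha_n$. For suitable constants $C_1,C_2$, as $m\to\infty$,
$$j_1=(\sqrt3-1)m+C_1+o(1),\qquad j_2=(\sqrt5-1)m+C_2+o(1).$$
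Condition (7) forces $j_n-j=O(1)$. In that range $\alpha_n(j)=(j_n-j)(\sqrt{2n+1}+o(1))m$, while $\sigma_1\sim(\sqrt3-1)m$ and $\sigma_2\sim(\sqrt5-2)m$.

Thus indexability means that the fractional parts of $j_1$ and $j_2$ exceed $1-1/\sqrt3+o(1)$ and $1-2/\sqrt5+o(1)$, respectively. The ratio $(\sqrt3-1)/(\sqrt5-1)$ is irrational, and a linear flow of irrational slope is equidistributed on the torus. The density is therefore $(1/\sqrt3)(2/\sqrt5)$. ∎

## 6. Indexability Analysis: Longer Delays

### 6.1. Reduction to a Single Cycle

Fix a limit solution. Call a deterministic stationary policy *greedy* if it attempts when $\Delta>0$ and idles when $\Delta<0$. Its *starting age* is the least $i$ for which it attempts in state $(i,0)$. Considering the two extreme ways of breaking ties gives the following test.

> **(R)** If $\nu<\nu'$ and every greedy starting age at $\nu'$ is smaller than every greedy starting age at $\nu$, then these charges give a reversal.

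For $k\ge d$, consider the policy that idles for $k$ slots and then attempts whenever it has a packet and nothing is pending. Stop it when one of these attempts is acknowledged as a success, so that it ends in $s_0$. Its duration is $\tau=k+\zeta$, where $\zeta$ is a sum of $\mathrm{Geom}(\mu)$ independent copies of $d+\mathrm{Geom}(\lambda)$. Put
$$R_k\triangleq\frac\nu\mu+\mathbb E\sum_{t=0}^{\tau-1}(c_{2d+1+t}-g).$$

**Lemma 5.** *We have $R_k\ge0$. If $R_k+dg<\nu$ for some $k\ge d$, then $\Delta<0$ in all states with $i\le2d$.*

*Proof.* Summing (2) along this policy gives $h(i,u)\le h(s_0)+R_k$ for $i\le2d+1$. Optional stopping applies because $h=O(i)$ and $\tau$ has a geometric tail. Taking $(i,u)=s_0$ gives $R_k\ge0$.

By Lemma 2(a), $h$ attains its minimum $h_{\min}$. From a minimizing state, run a greedy policy until it has made one attempt or has idled for $d$ slots. In the latter case it ends in a state $(i,0)$. Hence
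$$h_{\min}\ge-dg+\min\big(\nu+h_{\min},\,h(s_0)\big).$$
As $\nu>dg$, we obtain $h_{\min}\ge h(s_0)-dg$. So $\Delta\le R_k+dg-\nu<0$ when $i\le2d$. ∎

A *cycle policy* starts in state $(2d+1,0)$. Until it first hears of a success, it attempts at ages $2d+1\le\tau_1<\tau_2<\cdots$. These ages may depend on the arrivals, and they are counted from the last success before the cycle. The policy then idles until the state is $(2d+1,0)$ again.

Let $J\sim\mathrm{Geom}(\mu)$ index the first successful attempt, and require that $T\triangleq\tau_J$ have a geometric tail. Let $w$ be the expected number of further attempts, all of which fall in the next $d$ slots. Let $U\le d$ be the time from the first success of the cycle to the last, and let $H$ be the AoI cost of those $U$ slots.

**Lemma 6.** *Every cycle policy satisfies*
$$\mathcal C\triangleq\mathbb E\Big[\sum_{i=1}^T(c_i-g)+H-gU\Big]+\nu\Big(\frac1\mu+w\Big)\ge0.\tag{8}$$
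*If $\Delta<0$ for $i\le2d$ and $\Delta>0$ for all large $i$, then every greedy policy is a cycle policy with $\mathcal C=0$.*

*Proof.* In a cycle, the AoI runs through $2d+1,\dots,T$, then through the $U$ intermediate slots, and then through $1,\dots,2d$. So $\mathcal C$ is the expected cycle cost minus $g$ times the expected cycle length. Summing (2) over the cycle gives $\mathcal C\ge0$, with equality for greedy actions.

After a positive acknowledgment, $i\le2d$ for $d$ consecutive slots. A greedy policy therefore clears its pending attempts and idles until it reaches $(2d+1,0)$. Its $T$ has a geometric tail because it attempts at all large $i$. ∎

### 6.2. Nonindexability

The next result shows that no finite delay is harmless. Its proof splits (8) into two separate minimizations. One sets the number of attempts before a deadline, and the other sets the pauses between them. A higher charge calls for more pauses, which forces an earlier start.

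**Theorem 3.** *For every $d\ge1$ and $\mu\in(0,1)$, there is a nonnegative nondecreasing cost with at most three values for which the average cost model with $\lambda=1$ has a reversal. The discounted model with this cost has a reversal for all $(\beta,\lambda)$ sufficiently close to $(1,1)$.*

*Proof.* See Appendix A. ∎

For long delays, neither a special cost nor frequent arrivals are needed.

**Theorem 4.** *Let $c_i=i$, $\lambda\in(0,1]$ and $\mu\in(0,1)$. There is $d_0(\lambda,\mu)$ such that, for each $d\ge d_0$, the model has a reversal under the average criterion and for all $\beta$ sufficiently close to $1$.*

*Proof.* See Appendix B. ∎

## 7. Discussion

Indexability of the model in [3] depends on when feedback arrives rather than on how accurate it is. Discounted indexability holds both with instantaneous feedback and with none, yet it can fail at every delay in between. In Lemma 1, the information available for the $n$th attempt does not depend on how earlier attempts were spaced. Delay removes this property, and a higher charge can then make an earlier attempt optimal.

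The restriction $\mu<1$ in the negative results is necessary, since acknowledgments carry no information when $\mu=1$. We have not classified short delays with infrequent arrivals, and Theorem 4 gives no explicit value of $d_0$. Our results concern the existence of Whittle's index. They do not bound the performance of other priority rules.

## Appendix A. Proof of Theorem 3

Let $\lambda=1$, $\nu_0\triangleq\mu r^d/2$ and $\nu\in I\triangleq[r^2\nu_0,\nu_0]$. Take
$$c_i=\varepsilon1\{i>K_0\}+1\{i>K\},\qquad K_0\in\{d,d+1\},\quad0\le\varepsilon\le K^{-2}.$$
All asymptotics are as $K\to\infty$, uniformly in $\nu$, $\varepsilon$, $K_0$ and the limit solution.

**Step 1: cycles.** Lemma 2(b) gives $\Delta>0$ for $i\ge K$, and Lemma 2(c) gives $g\ge\nu/(\mu K)$. For $k=K-\lceil\sqrt K\rceil$,
$$0\le R_k=\nu/\mu-gK(1+o(1))+o(1).$$
Hence $gK=\nu/\mu+o(1)$ and $R_k=o(1)$. Lemmas 5 and 6 thus apply for large $K$. Put $\gamma\triangleq g-\varepsilon$, which is of order $1/K$.

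**Step 2: separation.** Consider cycle policies whose pauses $p_j\triangleq\tau_{j+1}-\tau_j-1$ have a finite sum $y$. Greedy policies are of this kind. Put
$$x\triangleq\tau_1-1+y,\qquad Y\triangleq\sum_jp_j(1-r^j).$$
Then $\tau_j=j+x-\sum_{l\ge j}p_l$. Therefore $\mathbb ET=1/\mu+x-Y$ and
$$\mathbb E(T-K)^+\le\mathbb E(J+x-K)^+\le r^{K-x}/\mu.$$
Both inequalities are equalities if the policy attempts at all ages $\ge K$. Also $H=0$, because $K_0\ge d$. So $\mathcal C\le\Phi(x)+\Gamma(p)-\varepsilon K_0$, with equality for greedy policies, where
$$\Phi(x)\triangleq\frac{r^{K-x}}\mu-\gamma\Big(x+\frac1\mu\Big),\qquad\Gamma(p)\triangleq\nu\Big(\frac1\mu+w\Big)+\gamma Y-(\gamma+\varepsilon)\mathbb EU.$$

We have $\Phi(x+1)-\Phi(x)=r^{K-x-1}-\gamma$. Hence the integer minimizers of $\Phi$ equal $K-O(\log K)$. The minimizer is unique and constant while $\gamma$ stays strictly between consecutive powers of $r$.

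The pattern with $\lceil\sqrt K\rceil$ initial pauses equal to $d$, and no others, has $\Gamma\le\nu/\mu+O(K^{-1/2})$. Every pattern has $\Gamma\ge\nu/\mu+\nu w+\gamma\mu y-2\gamma d$. So any pattern at least as good as the first one satisfies
$$y=O(\sqrt K),\qquad w=O(K^{-1/2}).\tag{9}$$
Combined with a minimizer of $\Phi$, such a pattern has $\tau_1\ge2d+1$ and defines a cycle policy. By Lemma 6, every greedy policy therefore minimizes $\Phi$ and $\Gamma$ separately, and
$$\min\Phi+\min\Gamma=\varepsilon K_0.\tag{10}$$

Read with infima, the left side of (10) is continuous in $(\nu,\gamma,\varepsilon)$ for $\gamma>0$. It is strictly increasing in $\nu$, concave in $\gamma$, and larger than $\varepsilon K_0$ for all small $\gamma>0$. So (10) determines $\gamma$ uniquely, as a continuous function of $(\nu,\varepsilon)$ that is strictly increasing in $\nu$.

Deleting the last nonzero pause $p_n$ lowers $\gamma Y$ by at least $\gamma\mu$, and changes $w$ and $\mathbb EU$ by $O(r^n)$. Thus $n=O(\log K)$ at a minimizer. By (9), all minimizing patterns for a given $K$ lie in one finite set.

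**Step 3: pauses grow with the charge.** At a minimizer $p_j\le d$, since reducing a longer pause to $d$ lowers $Y$ and leaves $w$ and $U$ unchanged. If $p_j<d$, the event $J=j$ entails a further attempt. Hence $\sum_j(d-p_j)r^j\le drw/\mu$. Also $\mathbb EU\le dw$. By (9),
$$\ell\triangleq Y-(1+\varepsilon/\gamma)\mathbb EU=y-dr/\mu+o(1).$$
Now $\Gamma/\gamma=(\nu/\gamma)(1/\mu+w)+\ell$. Comparing minimizers at two values of $\nu/\gamma$ shows that the larger value has no larger $w$ and no smaller $\ell$. Since $y$ is an integer, we obtain for large $K$:

> **(M)** For fixed $\varepsilon/\gamma$, every minimizer at a larger $\nu/\gamma$ has $y$ at least as large as every minimizer at a smaller one.

Furthermore, $y\to\infty$ as $K\to\infty$, because $w\to0$.

**Step 4: a jump.** Let $\varepsilon=0$. Dividing (10) by $\gamma$ shows that $\nu/\gamma$ is a strictly increasing function of $\gamma r^{-K}$ alone, and hence of $\nu r^{-K}$ alone. The interiors of the intervals $r^{-K}I$ cover a half-line. By (M), we can fix a large $K$, an integer $a$ and an interior point $\nu^*$ of $I$ such that all minimizers have $y\le a$ for $\nu<\nu^*$ and $y>a$ for $\nu>\nu^*$.

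Let $\gamma^*$ be the value of $\gamma$ at $\nu^*$. If $\gamma^*$ is not a power of $r$, then $x$ is constant near $\nu^*$. The starting age $\tau_1=x-y+1$ then drops as $\nu$ passes $\nu^*$, and (R) applies.

**Step 5: removing a coincidence.** Suppose that $\gamma^*$ is a power of $r$. Choose $\nu_-<\nu^*<\nu_+$ in $I$ such that
$$r\gamma^*<\gamma(\nu_-)<\gamma^*<\gamma(\nu_+)<\gamma^*/r.$$
For a small $\varepsilon>0$ and either value of $K_0$, these inequalities persist. By the finiteness in Step 2, so do the properties $y\le a$ at $\nu_-$ and $y>a$ at $\nu_+$.

Let $\nu^\circ\in(\nu_-,\nu_+)$ now be the charge at which $\gamma=\gamma^*$. By (10), the two values of $K_0$ give different charges $\nu^\circ$. As $\Gamma$ does not involve $K_0$, (M) shows that at most one of them has minimizers of both types, $y\le a$ and $y>a$. Choose $K_0$ so that only one type occurs.

If that type is $y\le a$, compare a charge slightly above $\nu^\circ$ with $\nu_+$. Otherwise, compare $\nu_-$ with a charge slightly below $\nu^\circ$. In either case $x$ is the same at both charges, while $y$ is strictly larger at the higher one. So (R) applies, and Lemma 3 gives the discounted claim. ∎

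## Appendix B. Proof of Theorem 4

Put $D\triangleq d+1$ and $\nu=\theta D^2$, where $\theta$ is large. Constants in $O(\cdot)$ depend only on $\lambda$ and $\mu$. In Steps 1–4, $o(\cdot)$ refers to $\theta\to\infty$.

**Step 1: cycles.** Lemma 2(c) gives $g\ge g_1\triangleq\sqrt{2\nu/\mu}$. For $k=\lceil g_1\rceil$,
$$0\le R_k\le\mathbb E\big[\tfrac12(\tau-g_1)^2+2D\tau-(g-g_1)\tau\big].$$
As $\mathbb E\zeta^2=O(D^2)$, we get $g=g_1+O(D)$ and $R_k+dg=O(D^2\sqrt\theta)<\nu$. In view of Lemma 2(b), Lemmas 5 and 6 apply for all $d$ once $\theta$ is large.

**Step 2: a continuous problem.** Let $1\le\gamma<\theta$ and $\varphi(t)\triangleq t^2/2-\gamma t$. Let $\xi_l$ indicate success of attempt $l$, and let $l^-$ index the last success before $l$. For a real sequence $x_1\le x_2\le\cdots$, define
$$L(x;\gamma,\theta)\triangleq\frac\theta\mu+\mathbb E\Big[\varphi(x_J)+\sum_{l>J}1\{x_l-x_J<1\}\big(\theta+\xi_l\,\varphi(x_l-x_{l^-})\big)\Big].$$
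With $\gamma_d\triangleq(g-\frac12)/D$, we have $\sum_{i=1}^n(i-g)=D^2\varphi(n/D)$ at $\gamma=\gamma_d$. Hence (8) reads exactly
$$\mathcal C=D^2\,\mathbb E\,L\big((\tau_j/D)_j;\gamma_d,\theta\big),\tag{11}$$
where the expectation is over arrivals. We define $w$ and $U$ for $x$ as before, with time now measured in units of $D$.

Call $j<l$ a *close pair* if $x_l-x_j<1$. Such a pair contributes between $\mu r^{j-1}(\theta-\gamma)$ and $\mu r^{j-1}\theta$ to $L$, by an amount depending only on the gaps between $j$ and $l$.

By Fatou's lemma, $L$ is lower semicontinuous in $(x,\gamma)$ under coordinatewise convergence. Each coordinate is bounded on sublevel sets, so the minimum $\Lambda(\gamma,\theta)$ of $L$ is attained.

Translating a minimizer shows that $\mathbb Ex_J=\gamma$. Its gaps $\delta_j\triangleq x_{j+1}-x_j$ are at most $1$, since shortening a larger gap to $1$ lowers $\operatorname{Var}x_J$ and creates no close pair. Along a minimizer, $L$ has slope $-(\gamma+\mathbb EU)$ in $\gamma$. So $\Lambda$ is concave and strictly decreasing in $\gamma$.

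Comparison with unit gaps gives $\Lambda=\theta/\mu-\gamma^2/2+O(1)$. Hence $\Lambda$ has a unique zero $\gamma(\theta)=\sqrt{2\theta/\mu}+o(1)$. In Steps 3 and 4, $x$ is a minimizer at $\gamma=\gamma(\theta)$.

**Step 3: the shape of minimizers.** Put $N_0\triangleq\mu\theta/r$. Shifting all terms after $x_j$ by $t$, where $|t|\le1$, changes $\mathbb E\varphi(x_J)$ by
$$t\,r^j\big(x_j-x_1+O(1)\big).\tag{12}$$

Call a gap *short* if it is less than $1$. Suppose that $\delta_j$ is short and lies inside $n_j$ close pairs. Widening it to $1$ removes those pairs and cannot lower $L$. Therefore
$$n_j(1-o(1))N_0\le(1-\delta_j)(j+O(1)).$$
So no gap with $j\le0.9N_0$ is short. A short gap with $j\le1.5N_0$ has $n_j=1$ and $\delta_j<1/2$. Two such gaps cannot be adjacent, as that would give $n_j\ge2$.

Thus a short gap with $j\le1.4N_0$ has unit neighbors. Closing it changes $L$ by at most $\delta_jr^j(-0.9N_0+O(\gamma))$, so it must be $0$. Closing the middle one of three initial unit gaps at index $j$ changes $L$ by $r^j(N_0-j+O(1))$. Hence the index $N$ of the first short gap satisfies
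$$0.9N_0<N\le N_0+O(1).$$

Up to index $1.4N_0$, the sequence therefore consists of single and double points spaced one unit apart. Let $M(t)$ be the infimum of $L-\theta/\mu$ over sequences starting at $t$. The tail of $x$ following any unit gap attains this infimum. Starting at $t$ with a single or a double point, followed by a unit gap, gives the respective optimal values
$$\mu\varphi(t)+rM(t+1),\qquad(1-r^2)\varphi(t)+\mu\theta+r^2M(t+1).$$
The second minus the first is $\mu\theta-\mu r\big(M(t+1)-\varphi(t)\big)$. This is strictly decreasing in $t$, because $M(t+1)-\varphi(t)$ is an infimum of affine functions with slopes at least $1$. So a double point cannot be followed by a single one. The zero gaps up to index $1.4N_0$ are thus exactly $N,N+2,N+4,\dots$.

The tail following these double points starts at some $t\in[\gamma,\gamma+O(\theta)]$. Comparison with unit gaps gives $M(t)\le\varphi(t)+O(\theta)$, so that tail has $w=O(1)$. It is reached with probability $o(r^N)$. Using $x_1=\gamma-\sum_j\delta_jr^j$, we conclude that
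$$x_1=\gamma-\frac r\mu+(1+o(1))\frac{r^N}{1-r^2},\qquad w=(1+o(1))\frac{\mu r^{N-1}}{1-r^2},\qquad\mathbb EU=o(r^N).\tag{13}$$

**Step 4: a downward jump of $x_1$.** Take minimizers at $\theta<\theta'$, and mark quantities at $\theta'$ by primes. Each minimizer has $L=0$ at its own parameters and $L\ge0$ at the other's. As $L$ is affine in $(\gamma,\theta)$,
$$\frac{1/\mu+w'}{\gamma'+\mathbb EU'}\le\frac{\gamma'-\gamma}{\theta'-\theta}\le\frac{1/\mu+w}{\gamma+\mathbb EU}.$$
Thus $\gamma(\theta)$ is continuous, and $w'\le w+O(\theta'-\theta)+O(\mathbb EU')$. By (13), $N'\ge N$ whenever $\theta'-\theta$ is small enough, uniformly on compact sets of large $\theta$. Chaining such comparisons shows that $N$ is nondecreasing in $\theta$, for any choice of minimizers.

Since $N\to\infty$, there are a large $\theta^*$ and an integer $n$ such that $N\le n$ just below $\theta^*$ and $N>n$ just above it. By (13) and the continuity of $\gamma$, we can fix $\theta<\theta^*<\theta'$ and $\kappa>0$ such that
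$$x_1'\le x_1-\kappa\quad\text{for all minimizers }x\text{ at }\theta\text{ and }x'\text{ at }\theta'.\tag{14}$$

**Step 5: return to slots.** Keep $\theta$ fixed and let $d\to\infty$. Step 1 gives $\gamma_d=\sqrt{2\theta/\mu}+O(1)$. Applying (11) to a greedy policy gives $\Lambda(\gamma_d,\theta)\le0$, so $\gamma_d\ge\gamma(\theta)$.

Conversely, imitate a minimizer $x$ by a cycle policy. Make the first attempt at the first arrival after age $Dx_1$. Make attempt $j+1$ at the first arrival more than $D\delta_j$ slots after attempt $j$. The scaled gaps converge to $\delta_j$ from above, so no new close pair is created. By dominated convergence, $\mathbb EL$ converges to $L(x;\gamma,\theta)$, uniformly for bounded $\gamma$. Since $\mathcal C\ge0$, it follows that $\gamma_d\to\gamma(\theta)$.

Let $f_d$ be any greedy starting age. The greedy policy has $\tau_1=f_d$ with probability $\lambda$. It also has $\mathbb EL=0$, while $L\ge\Lambda(\gamma_d,\theta)\to0$ on every arrival path. So there are paths with $\tau_1=f_d$ along which $L\to0$ as $d\to\infty$. By the compactness and lower semicontinuity in Step 2, $f_d/D$ is bounded, and each of its limit points is the first term of a minimizer.

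The same argument applies at $\theta'$. By (14), for all large $d$ every greedy starting age at $\theta'D^2$ is smaller than every greedy starting age at $\theta D^2$. Now (R) and Lemma 3 complete the proof. ∎
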